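# On the Equioutput Transformations of Multilayer Tanh Networks

Claude

*Autonomous unpublished manuscript*

For a fully connected layered network with biases, *tanh* hidden units, and linear output units, a theorem of Chen, Lu, and Hecht-Nielsen states that every analytic map of weight space that preserves the input–output function is a composition of hidden unit interchanges and sign flips. This paper gives a short, self-contained proof for all depths and widths, using real variables only. The input is sent to infinity along a line. For generic weights, the rates at which the output settles identify the units of the first hidden layer, and the addition formula for *tanh* then determines their weights. That layer is removed and the argument repeated. The conclusion is also shown to hold for maps that are merely continuous, as Chen, Lu, and Hecht-Nielsen conjectured.

## 1 Introduction

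The networks studied here are the multilayer perceptrons of Chen *et al.* (1993). Fix a number of layers $K\ge2$ and widths $M_1=n,\ M_2,\dots,M_K=m$, each at least 1. On input $\mathbf x\in R^n$ the network computes

$$
\begin{aligned}
\mathbf z_1&=\mathbf x\\
\mathbf I_l&=A_l\mathbf z_{l-1}+\mathbf b_l &&\text{for } 2\le l\le K\\
\mathbf z_l&=\tanh \mathbf I_l &&\text{for the hidden layers } 2\le l\le K-1\\
\mathbf y(\mathbf x,\mathbf w)&=\mathbf I_K
\end{aligned}
$$

where *tanh* acts on each component. The *weight vector* $\mathbf w$ lists the entries of all the matrices $A_l$ and bias vectors $\mathbf b_l$. It ranges over *weight space* $W=R^q$.

Our subject is Theorem 1 of Chen *et al.*, which classifies the analytic maps of $W$ that preserve the function $\mathbf y(\cdot,\mathbf w)$. Their argument differentiates twice with respect to the output weights and then compares Taylor series. It rests on two assertions of linear independence, one made by inspection and the other by appeal to the richness of the hidden unit functions.

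The theorem can also be approached through results on the uniqueness of weights. For one hidden layer these go back to Sussmann (1992); see also Kůrková and Kainen (1994). For arbitrary depth, Fefferman (1994) proved generic uniqueness by continuing the network into the complex plane and analyzing its nested singularities. Vlačić and Bölcskei (2021), again by complex continuation, replaced his genericity assumptions with minimal ones. Recently Grohs and Trödler (2026) used a "private-poles lemma" to determine where the parametrization has full rank, citing Vlačić and Bölcskei for uniqueness.

The proof below uses none of these results, but it borrows some ideas. Reading off hidden units from behavior at infinity is familiar from the work on one hidden layer. Treating rationally independent weights as independent variables, and then freezing all but one of those variables, parallels the "input splitting" and "input anchoring" of Vlačić and Bölcskei (2022), where the splitting is done with Kronecker's theorem. Chen *et al.* also remove one layer at a time, though from the output end. Our dimension count is of a standard kind.

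Besides elementary facts about power series and null sets, we need only the inverse function theorem, Fubini's theorem, and the following textbook fact: a real analytic function on a connected open set either vanishes identically or has a zero set of measure zero.

Section 2 contains the whole proof of the theorem. Section 3 extends it to continuous maps. Section 4 discusses what the method saves and what it leaves undetermined.

## 2 Equioutput Transformations

In this section we define the transformations to be classified and prove the classification.

**Definition 1.** A map $g:W\to W$ is *equioutput* if $\mathbf y(\mathbf x,g(\mathbf w))=\mathbf y(\mathbf x,\mathbf w)$ for all $\mathbf x\in R^n$ and $\mathbf w\in W$.

An *interchange* swaps two units of a hidden layer, along with their biases and their incoming and outgoing weights. A *sign flip* negates the bias and the incoming and outgoing weights of one hidden unit. Both are equioutput, the second because *tanh* is odd. They generate the finite group $G$ of maps

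$$
(A_l,\mathbf b_l)\longmapsto(P_lA_lP_{l-1}^{-1},\;P_l\mathbf b_l),\qquad 2\le l\le K \tag{2.1}
$$

where the $P_l$ are signed permutation matrices and $P_1$, $P_K$ are identities.

For a hidden layer $l$, the *tail* $T_l:R^{M_l}\to R^m$ is the function computed by the later layers when layer $l$ is used as an input layer. It is analytic on all of $R^{M_l}$, although the full network evaluates it only inside the cube $[-1,1]^{M_l}$.

**Definition 2.** A weight vector is *generic* if

(i) its components are linearly independent over the rationals, and

(ii) $\partial_iT_l\ne\mathbf 0$ at every corner of $[-1,1]^{M_l}$, for every hidden layer $l$ and every $i$.

Almost every weight vector is generic. Condition (i) excludes countably many hyperplanes. Condition (ii) excludes the zero sets of finitely many analytic functions of $\mathbf w$, and by the chain rule none of these functions vanishes when all weights are positive. Also, $G$ preserves genericity, since the map 2.1 permutes the weights up to sign and replaces $T_l$ by $T_l\circ P_l^{-1}$.

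**Theorem 1.** *Every analytic equioutput map $g:W\to W$ belongs to $G$.*

**Proof.** We establish two Results and then combine them.

**Result 1.** *If $\mathbf w$ and $\tilde{\mathbf w}$ in $W$ are both generic and compute the same function, then $\tilde{\mathbf w}\in G\mathbf w$.*

We use induction on $K$. For $K=2$ the function is affine and determines its weights. Let $K\ge3$, write $M=M_2$ and $T=T_2$, and mark with a tilde everything belonging to $\tilde{\mathbf w}$. We are free to apply elements of $G$ to either vector. Let $\mathbf a$ and $\tilde{\mathbf a}$ be the first columns of $A_2$ and $\tilde A_2$. Their entries are nonzero by (i), so after sign flips they are all positive.

*The expansion.* We have $\tanh u=(1-s)/(1+s)$ with $s=e^{-2u}$, and $T$ is analytic at the corner $\mathbf 1=(1,\dots,1)$. Hence, when all components of $\mathbf u\in R^M$ are large, there is an absolutely convergent expansion

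$$
T(\tanh\mathbf u)=\sum_{\mathbf k\in\{0,1,2,\dots\}^M}\mathbf c_{\mathbf k}\,e^{-2\mathbf k\cdot\mathbf u} \tag{2.2}
$$

For the coordinate vectors $\mathbf k=\mathbf e_i$, condition (ii) gives $\mathbf c_{\mathbf e_i}=-2\,\partial_iT(\mathbf 1)\ne\mathbf 0$.

Take any input $\mathbf x$ and add $t$ to its first component. This adds $t\mathbf a$ to $\mathbf I_2(\mathbf x)$. Since the two networks have the same output, for all large $t$ we have

$$
\sum_{\mathbf k}\mathbf c_{\mathbf k}\,e^{-2\mathbf k\cdot\mathbf I_2(\mathbf x)}\,e^{-2(\mathbf k\cdot\mathbf a)t}
=\sum_{\mathbf k}\tilde{\mathbf c}_{\mathbf k}\,e^{-2\mathbf k\cdot\tilde{\mathbf I}_2(\mathbf x)}\,e^{-2(\mathbf k\cdot\tilde{\mathbf a})t} \tag{2.3}
$$

By (i), the rates $\mathbf k\cdot\mathbf a$ are distinct for distinct $\mathbf k$, and so are the rates $\mathbf k\cdot\tilde{\mathbf a}$. Each rate has the same coefficient on both sides, an absent rate having coefficient zero. Otherwise, since only finitely many rates lie below any bound, there would be a least rate $\lambda$ at which the sides differ. Multiplying their difference by $e^{2\lambda t}$ and letting $t\to\infty$ would give a nonzero limit.

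*Matching the units.* Since $\mathbf c_{\mathbf e_i}\neq\mathbf 0$, each $a_i$ is one of the numbers $\mathbf k\cdot\tilde{\mathbf a}$. Likewise each $\tilde a_i$ is one of the numbers $\mathbf k\cdot\mathbf a$. So the entries of $\mathbf a$ and of $\tilde{\mathbf a}$ generate the same additive semigroup $S$ of positive numbers. By (i), the entries of either vector are exactly those members of $S$ that are not sums of two members of $S$. After interchanges we may therefore assume $\tilde{\mathbf a}=\mathbf a$. This normalization does not depend on $\mathbf x$.

*Matching their weights.* Fix $\mathbf x$ and put $\mathbf d=\tilde{\mathbf I}_2(\mathbf x)-\mathbf I_2(\mathbf x)$. Equation 2.3 now gives $\mathbf c_{\mathbf k}=\tilde{\mathbf c}_{\mathbf k}e^{-2\mathbf k\cdot\mathbf d}$ for every $\mathbf k$. By equation 2.2,

$$
T(\tanh\mathbf u)=\tilde T(\tanh(\mathbf u+\mathbf d)) \tag{2.4}
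$$

whenever all components of $\mathbf u$ are large.

Suppose some $d_i\ne0$. Exchanging the two networks if necessary, we may assume $\tau=\tanh d_i>0$. Let $\varphi(z)=T(1,\dots,z,\dots,1)$, with $z$ in position $i$, and define $\tilde\varphi$ likewise. By (ii), $\varphi$ is not constant. In equation 2.4 let $u_j\to\infty$ for all $j\ne i$. The addition formula for *tanh* gives

$$
\varphi(z)=\tilde\varphi\!\left(\frac{z+\tau}{1+\tau z}\right) \tag{2.5}
$$

for $z$ in an interval just below 1. Both sides are analytic for $z>0$, so the identity holds for all $z>0$. Because $\tilde\varphi$ is analytic at $1/\tau$, the right side is a convergent power series in $1/z$ for large $z$, and this series is not constant. Thus $\varphi$ has a finite limit $\mathbf L$ at $+\infty$, and

$$
|\varphi(z)-\mathbf L|\sim Cz^{-p}\qquad\text{for some } C>0 \text{ and integer } p\ge1
$$

This is impossible. If $K=3$, then $\varphi$ is affine. If $K>3$, then $\varphi(z)=T_3(\tanh(z\boldsymbol\alpha+\boldsymbol\beta))$ for fixed vectors $\boldsymbol\alpha,\boldsymbol\beta$. This converges exponentially fast, because each *tanh* does and $T_3$ is Lipschitz on the cube.

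Hence $\mathbf d=\mathbf 0$ for every $\mathbf x$, which means that $\tilde A_2=A_2$ and $\tilde{\mathbf b}_2=\mathbf b_2$. By equation 2.4, $T=\tilde T$ on an open set, and hence everywhere. These tails are networks with $K-1$ layers and generic weights. By induction they are related by interchanges and sign flips on their own hidden layers, which leave $A_2$ and $\mathbf b_2$ alone. This proves Result 1.

To apply it, we must know that $g(\mathbf w)$ can be generic along with $\mathbf w$. A dimension count supplies this.

**Result 2.** *Let $H$ be a family of real analytic functions on $W$. Suppose that two weight vectors compute the same function whenever every member of $H$ takes the same value at both. Then some $q$ members of $H$ have linearly independent gradients at some point.*

Choose $h_1,\dots,h_r\in H$ with independent gradients at some point, with $r$ as large as possible, and suppose $r<q$. By the inverse function theorem, they are the first $r$ of $q$ smooth local coordinates ranging over a box. By the maximality of $r$, every $h\in H$ has zero derivative in the last coordinate throughout the box. So all points of a segment parallel to the last axis compute the same function. Almost every point of the box is generic, so by Fubini's theorem some such segment contains infinitely many generic points. Result 1 places them all in one orbit of the finite group $G$. This contradiction proves Result 2.

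Now take for $H$ the $q$ components of $g$, which satisfy the hypothesis because $g$ is equioutput. By Result 2, $g$ restricts to a diffeomorphism on some nonempty open set $U$. For almost every $\mathbf w\in U$, both $\mathbf w$ and $g(\mathbf w)$ are therefore generic, and Result 1 gives $g(\mathbf w)\in G\mathbf w$. Since $G$ is finite, $g$ agrees with a single $\gamma\in G$ on a set of positive measure. Both maps are analytic, so $g=\gamma$. □

## 3 Continuous Transformations

Chen *et al.* conjectured that continuity could replace analyticity in Theorem 1. In this section we confirm this from the same two Results. The first step removes the genericity assumption on the second network in Result 1. Sharper uniqueness statements are available from Vlačić and Bölcskei (2021), and the conjecture could also be deduced from those.

**Theorem 2.** *For almost every $\mathbf w\in W$, the vectors in $W$ that compute the same function as $\mathbf w$ are exactly those in $G\mathbf w$.*

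**Proof.** Apply Result 2 to the family of all functions $\mathbf w\mapsto y_j(\mathbf x,\mathbf w)$, where $\mathbf x\in R^n$ and $1\le j\le m$. Some $q$ of them form an analytic map $E:W\to R^q$ whose Jacobian determinant is not identically zero.

Let $Z$ be the null set of nongeneric vectors. Since $E$ is locally Lipschitz, $E(Z)$ is null. The Jacobian determinant vanishes only on a null set, and the rest of $W$ is covered by countably many open sets on which $E$ is a diffeomorphism. Hence $E^{-1}(E(Z))$ is null too.

Let $\mathbf w$ lie outside this set, and let $\tilde{\mathbf w}$ compute the same function. Then $E(\tilde{\mathbf w})=E(\mathbf w)\notin E(Z)$. Both vectors are therefore generic, and Result 1 applies. □

**Theorem 3.** *Every continuous equioutput map $g:W\to W$ belongs to $G$.*

**Proof.** For $\gamma\in G$ let $W_\gamma=\{\mathbf w:g(\mathbf w)=\gamma(\mathbf w)\}$. These finitely many closed sets have dense union by Theorem 2, so they cover $W$.

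Let $V$ be the set of weight vectors for which, on every hidden layer $l$, the rows of the matrix $(A_l\;\mathbf b_l)$ are nonzero and pairwise distinct up to sign. Each row has at least two entries, so the complement of $V$ is a finite union of linear subspaces $N$ of codimension at least 2. Thus $V$ is dense. It is also connected: any $\mathbf u,\mathbf v\in V$ are joined by segments in $V$ to any point lying outside all the proper subspaces $N+R\mathbf u$ and $N+R\mathbf v$.

No element of $G$ other than the identity fixes a point of $V$. Indeed, at the first layer $l$ where $P_l$ is not the identity, the map 2.1 replaces $(A_l\;\mathbf b_l)$ by the different matrix $P_l(A_l\;\mathbf b_l)$.

The sets $W_\gamma\cap V$ therefore form a finite cover of $V$ by disjoint, relatively closed sets. By connectedness one of them is all of $V$, and by density the corresponding $W_\gamma$ is all of $W$. □

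## 4 Implications

The proof of Theorem 1 is short because its inductive step examines at most two hidden layers. The first supplies the rates in equation 2.3, and the second supplies the exponential convergence that contradicts equation 2.5. All later layers enter only through an analytic function with nonzero partial derivatives at a corner. There is no need to prove deep hidden units linearly independent, to continue the network into the complex plane, or to decide which units share a pole.

The method gives less information about individual weight vectors than the complex methods do. It compares only networks of the same architecture, and it does not describe the exceptional set in Theorem 2, for which see Vlačić and Bölcskei (2021). Neither limitation affects Theorems 1 and 3, whose conclusions hold on all of $W$.

By Theorem 3, the order and the Weyl group structure that Chen *et al.* found for $G$ also describe the group of all continuous equioutput maps. Theorem 2 bears on their search wedge, in which the biases on each hidden layer are positive and strictly decreasing. By equation 2.1, an orbit of $G$ meets this wedge at most once. Almost every weight vector in the wedge therefore computes a function that no other vector in the wedge computes.
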